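# Nested Probing: Subexponential Neighbor Sampling in ℓ_p Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep graph networks and multistage value recursions alternate between averaging over neighbors and applying a nonlinear map. A sample average placed inside a nonlinearity gives a biased estimate. Standard estimators therefore branch at every layer, and their cost is exponential in the depth $L$. We determine when this is necessary for maps that are nonexpansive in an $\ell_p$ norm. For $1<p<\infty$, the optimal dimension-free number of samples is $\exp(L^{\max\{1/2,\,1-1/p\}+o(1)})$ at any small constant or inverse-polynomial accuracy. For $p=1$ and $p=\infty$, at least $2^L$ samples are needed already in dimension $O(L^2)$. The upper bound is information-theoretic and compares two posterior copies of a sampled path. The matching lower bound for $2<p<\infty$ uses maps defined on prescribed subsets. All the other lower bounds use self-maps of the whole unit ball.

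## 1 Introduction

The output of a message-passing network at one node depends on a neighborhood that can grow exponentially with the number of layers. Sampling a few neighbors per node [Hamilton et al., 2017] removes the dependence on the degrees, but the exponential growth remains. In Monte Carlo methods, the same difficulty is known as the problem of repeatedly nested expectations [Rainforth et al., 2018].

It is natural to ask whether this *neighbor explosion* persists when no layer amplifies errors. The norm in which errors are measured depends on the application:

- A graph layer with a 1-Lipschitz coordinatewise activation is nonexpansive in $\ell_p$ when its weight matrix has $\ell_p$ operator norm at most one.
- Bellman updates for a finite system driven by exogenous noise are nonexpansive in $\ell_\infty$.
- Recursions on distributions are often analyzed through $\ell_p$ distances between distribution functions.

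We show that the answer depends on $p$. This work makes three contributions:

- We introduce a sampling design, Nested Probing, whose cost is subexponential in the depth and independent of the dimension for every $1<p<\infty$.
- We prove lower bounds that match its exponent up to logarithmic factors. The power of $L$ is $1/2$ for $1<p\le2$ and $1-1/p$ for $p>2$.
- We prove that exponential growth is unavoidable for $p\in\{1,\infty\}$, even at polynomial width.

**Notation.** We write $\|\cdot\|$ for the $\ell_p$ norm, $B$ for its unit ball in $\mathbb R^d$, and $e_s$ for standard basis vectors. The conjugate exponent of $\nu$ is $\nu'$. We set $x^{\langle r\rangle}=\operatorname{sign}(x)|x|^r$. Unless indicated otherwise, $C,c>0$ depend only on $p$ and may change between lines.

### 1.1 Problem Formulation

An instance is a countable rooted tree with all leaves at depth $L$. Each internal node $v$ has a distribution $P_v$ over its children. Each leaf $u$ carries a feature $h(u)\in\mathbb R^d$. Each internal node $v$ other than the root carries a *link* $\varphi_v$. Values are defined by

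$$
g(v)=\mathbb E_{u\sim P_v}h(u),\qquad h(v)=\varphi_v(g(v)). \tag{1}
$$

For a mean-aggregation network, this tree is the unrolled neighborhood of the target node.

An algorithm starts at the root. A *query* at a visited internal node $v$ returns an independent child $u\sim P_v$, together with its link or feature. Computation is free. The output $\widehat g$ must satisfy

$$
\mathbb E\|\widehat g-g(\mathrm{root})\|\le\varepsilon \tag{2}
$$

on every instance.

### 1.2 Related Work

Sato et al. [2022] show that neighbor sampling approximates a Lipschitz message-passing network with $\varepsilon^{-2L}$ queries, up to logarithms and depth-dependent constants. They prove optimality for one layer and leave deeper networks open. For scalar Lipschitz links and fixed depth, Syed and Wang [2023] reduce the cost to $O(\varepsilon^{-2-\delta})$ for any $\delta>0$. They point out that their cost still grows exponentially with depth. Sun et al. [2026] study quantum estimation at constant depth, and Şen et al. [2026] study optimization of nested objectives.

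Polynomial dependence on depth is known for special links. Goldberg and Chen [2018] obtain it for optimal stopping at fixed accuracy. Beck et al. [2020] raise the question of polynomial cost for iterated expectations, and achieve it for links such as $x\mapsto x+f(x)/L$. We know of no published subexponential bound for general nonexpansive links.

Several ingredients of our proofs have precedents:

- Separating pathwise constraints from adaptedness is the basis of progressive hedging [Rockafellar and Wets, 1991], whose analysis relies on an inner product.
- Our probes are finite-sample analogues of the adapted functions of increasing rank of Hoover and Keisler [1984].
- Revealing information until a posterior stabilizes is the idea behind pinning and correlation rounding [Montanari, 2008; Raghavendra and Tan, 2012].
- Potapov and Sukochev [2011] separate homogeneous kernels by Fourier analysis in a logarithmic variable.
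- Our lower bounds use iterated secret sharing [Shamir, 1979]. They also use the familiar example of processes that differ only in when a coin is revealed [see Backhoff-Veraguas et al., 2020].

## 2 Nested Probing

### 2.1 Probes

Fix an integer $M$. A *probe of order $j$* from a node $v$ first samples a path from $v$ to a leaf. From every internal node of this path other than $v$, it then launches $M$ independent probes of each order $0,\dots,j-1$. In particular, a probe of order zero is a single path. By induction, a probe of order $j$ uses at most $L(1+LM)^j$ queries.

We retain only finitely much information about each node. Partition $B$ into finitely many cells of diameter at most $\delta\le1$. The *type* of a leaf is the cell containing its feature. The type of a node with link $\varphi$ is the set of pairs of cells met by the points $(x,\varphi(x))$.

### 2.2 The Estimator

> **Algorithm 1: Nested Probing** (parameters $n,M,\delta$)
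>
> 1. Sample a main path $\xi_0,\dots,\xi_L$ from the root.
> 2. From each $\xi_t$ with $t<L$, launch $M$ independent probes of each order $0,\dots,n-1$.
> 3. Record the types of all sampled nodes.
> 4. Return $T(\text{record})$, where $T$ minimizes the worst-case expected error among all maps from records to $B$.

The design has a fixed shape and uses at most $L(1+LM)^n$ queries. The set of possible records is finite. We make no claim that $T$ can be computed efficiently.

## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 1 (Bounded values).** All features lie in $B$. Each link is a map $\varphi_v:K_v\to B$ with $g(v)\in K_v\subseteq B$.

**Assumption 2 (Nonexpansive links).** For all $x,y\in K_v$, we have $\|\varphi_v(x)-\varphi_v(y)\|\le\|x-y\|$.

A link is *global* if $K_v=B$. Smaller domains cover layers whose boundedness or stability is guaranteed only on their admissible inputs.

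Let $N_p(L,d,\varepsilon)$ be the least worst-case number of queries that achieves (2) under these assumptions. Let $N_p^{\rm gl}\le N_p$ be the same quantity for instances with global links. Throughout, $L\ge2$ and $0<\varepsilon\le1/5$.

### 3.2 Posterior Copies

In Sections 3.2 and 3.3, let $1<p<\infty$, $r=p-1$ and $q=\max\{p,2\}$. Draw the instance from an arbitrary finitely supported prior and run steps 1–3. We use three families of $\sigma$-algebras:

- $\mathcal D_j$ is generated by the types on the main path and in the probes of order less than $j$ launched from it.
- $\mathcal S_{j,t}$ is generated by the part of these data attached to $\xi_0,\dots,\xi_t$.
- $\mathcal F_t$ is generated by the instance, the nodes $\xi_0,\dots,\xi_t$, and all probes launched from those nodes.

For bounded random arrays $X=(X_{t,i})$, with $0\le t<L$ and $1\le i\le d$, put

$$
\|X\|_{(\nu)}^\nu=\mathbb E\sum_{t,i}\lambda_t|X_{t,i}|^\nu,\qquad
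\langle X,W\rangle=\mathbb E\sum_{t,i}\lambda_tX_{t,i}W_{t,i},
$$

where $\lambda_t=(1+1/L)^t\in[1,e]$. Define

$$
(E_jX)_t=\mathbb E[X_t\mid\mathcal D_j],\quad
(A_jX)_t=\mathbb E[X_t\mid\mathcal S_{j,t}],\quad
(\Pi X)_t=\mathbb E[X_t\mid\mathcal F_t].
$$

These are conditional expectations on the weighted product space, so they are self-adjoint and contract every $\|\cdot\|_{(\nu)}$. Both $E_jX$ and $A_jX$ are martingales in $j$. The range of $A_j$ is fixed by both $E_j$ and $\Pi$.

Let $G_t=g(\xi_t)$ and $Z_t=h(\xi_{t+1})-g(\xi_t)$. Then (1) gives

$$
\Pi G=G,\qquad \Pi Z=0.
$$

For a given $j$, a prime denotes a conditionally independent copy of the entire experiment given $\mathcal D_j$. Set

$$
u_j=\|G-G'\|_{(p)},\quad v_j=\|Z-Z'\|_{(p)},\quad
\Delta_j=-\big\langle (G-G')^{\langle r\rangle},Z-Z'\big\rangle .
$$

The first lemma shows that the copies can disagree substantially only if $\Delta_j$ is large.

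**Lemma 1 (Energy inequality).** For every $j$, with the convention $0/0=0$,

$$
\frac{u_j^p}{L+1}+c\,\frac{v_j^q}{(u_j+v_j)^{q-p}}\le p\Delta_j+CL\delta .
$$

*Proof.* See Appendix A.1.

Next, one further order of probing makes the action of $\Pi$ on observed quantities nearly observable.

**Lemma 2 (Resampling bound).** Let $1<\nu<\infty$ and $c_\nu=\min\{1/2,1/\nu'\}$. For $j<n$,

$$
\|(I-A_{j+1})\Pi E_jX\|_{(\nu)}\le C_\nu M^{-c_\nu}\|X\|_{(\nu)} .
$$

*Proof.* See Appendix A.2.

Conditioning on $\mathcal D_j$ can correlate an adapted array with a martingale difference. The central estimate is that these correlations are absolutely summable over $j$, up to sampling error.

**Lemma 3 (Summable correlations).** Let $\alpha,\beta$ be bounded complex arrays with $\Pi\alpha=0$ and $\Pi\beta=\beta$. For $1<\nu<\infty$ and any $m$ distinct indices $j<n$,

$$
\sum_j|\langle E_j\alpha,E_j\beta\rangle|
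\le C_\nu(1+mM^{-c_\nu})\|\alpha\|_{(\nu)}\|\beta\|_{(\nu')} .
$$

*Proof.* See Appendix A.3.

When $p\ne2$, the quantity $\Delta_j$ couples the two copies nonlinearly. The following representation separates them.

**Lemma 4 (Separation of variables).** Let $s=\min\{r,1\}/2$. There are a finite measure $\mu$ and jointly measurable complex functions $\psi_\omega,\chi_\omega$, depending only on $p$, such that for all $x,y\in\mathbb R$,

$$
(x-y)^{\langle r\rangle}=x^{\langle r\rangle}+\int\psi_\omega(x)\chi_\omega(y)\,\mu(d\omega).
$$

Moreover, $|\psi_\omega(x)|\le|x|^{s_\omega}$ and $|\chi_\omega(y)|\le|y|^{r-s_\omega}$ for some $s_\omega\in\{0,s,r-s\}$.

*Proof.* See Appendix A.4.

### 3.3 Evolution of the Posterior

Together, these lemmas show that the disagreement halves within $O(L^{1-1/q})$ orders of probing.

**Lemma 5 (Halving).** There are constants $K,K'\ge1$, depending only on $p$, with the following property. Set

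$$
m=\lceil KL^{1-1/q}\rceil,\qquad \delta=\frac{\varepsilon^p}{KL^2},\qquad M=\lceil(L/\varepsilon)^{K'}\rceil .
$$

Suppose that $i+m<n$, $U\ge\varepsilon$, $u_i\le U$ and $v_i\le UL^{-1/q}$. Then some $j\in\{i+1,\dots,i+m\}$ satisfies $u_j\le U/2$ and $v_j\le(U/2)L^{-1/q}$.

*Proof.* See Appendix B.1.

**Theorem 1 (Subexponential sampling).** Let $1<p<\infty$ and $q=\max\{p,2\}$. For every dimension $d$,

$$
\log N_p(L,d,\varepsilon)\le C\,L^{1-1/q}\log^2(L/\varepsilon).
$$

Algorithm 1 attains this bound.

*Proof.* See Appendix B.2.

### 3.4 Lower Bounds

The hard instances are built from a device that hides one bit from any single leaf while losing little amplitude.

A *bit encoder* of depth $\ell$ and gain $\rho$ lives on the complete binary tree of depth $\ell$, with uniform transitions. Every node, including the leaves and the root, has a fixed nonexpansive map that sends $0$ to $0$. For each $b\in\{0,1\}$, the leaves receive random words in $\{0,1\}^\ell$, subject to two conditions:

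1. The word of any one leaf is uniformly distributed.
2. If every leaf is fed the basis vector indexed by its word, the root outputs $\rho e_b$.

**Lemma 6 (Bit encoders).** Let $1<p<\infty$ and $m\ge2$. There are bit encoders of depth at most $2m$ with

- (i) gain at least $1-2/m$ and maps defined on the whole space;
- (ii) gain at least $1-Cm^{1-p}$ and maps defined on subsets.

*Proof.* See Appendix C.1.

**Theorem 2 (Necessary number of queries).**

- (i) If $1<p<\infty$ and $L$ is sufficiently large, then $\sup_d\log N_p^{\rm gl}(L,d,\varepsilon)\ge c\sqrt L/\log L$.
- (ii) If $2<p<\infty$ and $L$ is sufficiently large, then $\sup_d\log N_p(L,d,\varepsilon)\ge cL^{1-1/p}/\log L$.
- (iii) If $p\in\{1,\infty\}$, then $N_p^{\rm gl}(L,16L^2,\varepsilon)\ge2^L$.

*Proof.* See Appendices C.2–C.4.

Combining the two theorems gives the optimal exponent.

**Corollary 1 (Optimal dependence on depth).** Fix $1<p<\infty$ and $a>0$. For $L^{-a}\le\varepsilon\le1/5$,

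$$
\sup_dN_p(L,d,\varepsilon)=\exp\!\big(L^{\max\{1/2,\,1-1/p\}+o(1)}\big).
$$

For $1<p\le2$, the same formula holds for $N_p^{\rm gl}$.

## 4 Conclusion

For nested expectations with $\ell_p$-nonexpansive links, exponential neighbor explosion can be avoided exactly when $1<p<\infty$. This dichotomy holds for both general and global links, and for general links we determined the exponent.

Two questions remain. For global links with $2<p<\infty$, our bounds only place the exponent in $[1/2,1-1/p]$. Also, our estimator comes with no running-time guarantee, and our hard instances for $1<p<\infty$ have very large width, so the computational cost at moderate width is open.

# APPENDIX

## A Proofs for Posterior Copies

We use two classical inequalities, valid for $1<\nu<\infty$.

- *Marcinkiewicz–Zygmund.* The mean of $M$ independent copies of a scalar variable $X$ differs from $\mathbb EX$ by at most $C_\nu M^{-c_\nu}\|X\|_{L_\nu}$ in $L_\nu$.
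- *Burkholder [1966].* The differences $d_j$ of a martingale of conditional expectations of $X$ satisfy $\|(\sum_j|d_j|^2)^{1/2}\|_{L_\nu}\le C_\nu\|X\|_{L_\nu}$.

### A.1 Proof of Lemma 1

Suppose internal nodes $v,v'$, possibly from different instances, have the same type. Then some $x\in K_v$ lies in the cell of $g(v')$ and has $\varphi_v(x)$ in the cell of $h(v')$. Assumption 2 gives

$$
\|h(v)-h(v')\|\le\|g(v)-g(v')\|+2\delta .
$$

This also holds for leaves if we set $g=0$ there.

The two copies have the same types along the main path, and all values lie in $B$. Taking $p$-th powers and using $\lambda_t=\frac L{L+1}\lambda_{t+1}$, we obtain

$$
\|(G-G')+(Z-Z')\|_{(p)}^p\le\frac L{L+1}u_j^p+CL\delta. \tag{3}
$$

For real $x,z$, Taylor's formula gives

$$
\begin{aligned}
|x+z|^p-|x|^p-px^{\langle r\rangle}z
&=p(p-1)z^2\int_0^1(1-\tau)|x+\tau z|^{p-2}d\tau\\
&\ge cz^2(|x|+|z|)^{p-2}.
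\end{aligned}\tag{4}
$$

For $p\le2$, the last step uses $|x+\tau z|\le|x|+|z|$. For $p>2$, it holds because the integral is continuous, homogeneous of degree $p-2$, and positive away from the origin.

Apply (4) to the entries of $G-G'$ and $Z-Z'$, and integrate over the weighted product space. By (3),

$$
\frac{u_j^p}{L+1}+c\int z^2(|x|+|z|)^{p-2}\le p\Delta_j+CL\delta .
$$

For $p\ge2$, the integral is at least $v_j^p$. For $p<2$, Hölder's inequality gives

$$
v_j^2\le(u_j+v_j)^{2-p}\int z^2(|x|+|z|)^{p-2}.\qquad\blacksquare
$$

### A.2 Proof of Lemma 2

Fix $t$. The data generating $\mathcal D_j$ consist of the data $S$ generating $\mathcal S_{j,t}$ and a remainder $F$. By construction, $F$ is the record of a probe of order $j$ from $\xi_t$.

Let $F^1,\dots,F^M$ be the records of the probes of order $j$ launched from $\xi_t$. Given the instance, $\xi_t$ and $S$, the records $F,F^1,\dots,F^M$ are independent with a common law. This is also the law of $F$ given $\mathcal F_t$.

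Write $(E_jX)_t=f(S,F)$ and put $W_t=M^{-1}\sum_kf(S,F^k)$. Then $W_t$ is an average of conditionally independent copies of $(E_jX)_t$, whose conditional mean is $(\Pi E_jX)_t$. Applying the Marcinkiewicz–Zygmund inequality to each entry gives

$$
\|W-\Pi E_jX\|_{(\nu)}\le C_\nu M^{-c_\nu}\|X\|_{(\nu)} .
$$

Finally, $A_{j+1}W=W$, and $I-A_{j+1}$ has norm at most $2$. ∎

### A.3 Proof of Lemma 3

Let $D_j=(A_{j+1}-A_j)\beta$ and

$$
R_j=\langle\Pi E_j\alpha,\beta-A_{j+1}\beta\rangle=\langle(I-A_{j+1})\Pi E_j\alpha,\beta\rangle .
$$

Then

$$
\begin{aligned}
\langle E_j\alpha,E_j\beta\rangle
&\overset{(a)}=\langle E_j\alpha,\beta-A_j\beta\rangle\\
&\overset{(b)}=\langle E_j\alpha,D_j\rangle+R_j\\
&\overset{(c)}=-\langle(E_{j+1}-E_j)\alpha,D_j\rangle+R_j .
\end{aligned}
$$

Step (a) uses $\langle E_j\alpha,A_j\beta\rangle=\langle\alpha,A_j\beta\rangle=\langle\Pi\alpha,A_j\beta\rangle=0$. Step (b) holds because $\Pi$ fixes $\beta-A_{j+1}\beta$. For (c), both $E_{j+1}$ and $\Pi$ fix $D_j$, so $\langle E_{j+1}\alpha,D_j\rangle=\langle\Pi\alpha,D_j\rangle=0$.

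By Cauchy–Schwarz in $j$ and Hölder's inequality, the absolute values of the first terms sum to at most

$$
\Big\|\Big(\sum_j|(E_{j+1}-E_j)\alpha|^2\Big)^{1/2}\Big\|_{(\nu)}
\Big\|\Big(\sum_j|D_j|^2\Big)^{1/2}\Big\|_{(\nu')} .
$$

Burkholder's inequality, applied to each martingale in its own filtration, bounds this by $C_\nu\|\alpha\|_{(\nu)}\|\beta\|_{(\nu')}$. Lemma 2 gives $|R_j|\le C_\nu M^{-c_\nu}\|\alpha\|_{(\nu)}\|\beta\|_{(\nu')}$. ∎

### A.4 Proof of Lemma 4

The term $-y^{\langle r\rangle}$ has the required product form with $s_\omega=0$. It therefore suffices to represent

$$
\Gamma(x,y)=(x-y)^{\langle r\rangle}-x^{\langle r\rangle}+y^{\langle r\rangle}.
$$

This function is antisymmetric, positively homogeneous of degree $r$, and zero when $xy=0$.

Choose a smooth $\vartheta$ with $\vartheta(z)+\vartheta(-z)=1$ and $\vartheta(z)=0$ for $z\ge1$. For signs $\epsilon_1,\epsilon_2\in\{\pm1\}$, let

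$$
k(z)=\vartheta(z)e^{-sz}\,\Gamma(\epsilon_1e^z,\epsilon_2).
$$

If $x,y$ have these signs and $z=\log|x/y|$, then

$$
\vartheta(z)\Gamma(x,y)=|x|^s|y|^{r-s}k(z).
$$

The function $k$ is absolutely continuous and vanishes for $z\ge1$. As $z\to-\infty$, both $\Gamma(\epsilon_1e^z,\epsilon_2)$ and its derivative are $O(e^{2sz})$, so $k$ and $k'$ are $O(e^{sz})$. The only possible singularity of $k'$ is at zero, where $|k'(z)|\le C(1+|z|^{r-1})$.

Hence $k\in L_1$, and $k,k'\in L_\nu$ for some $\nu\in(1,2]$. The Hausdorff–Young inequality gives $(1+|\tau|)\widehat k(\tau)\in L_{\nu'}$. Hölder's inequality then gives $\widehat k\in L_1$. By Fourier inversion,

$$
\vartheta(z)\Gamma(x,y)=\frac1{2\pi}\int\widehat k(\tau)\,|x|^{s+\mathrm i\tau}\,|y|^{r-s-\mathrm i\tau}\,d\tau .
$$

Absorb the phase of $\widehat k$ and the sign indicators into $\psi_\omega$ and $\chi_\omega$, and sum over the four sign pairs. This represents $\vartheta(z)\Gamma(x,y)$ with $s_\omega=s$.

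The remaining part is $\vartheta(-z)\Gamma(x,y)=-\vartheta(-z)\Gamma(y,x)$. Exchanging $x$ and $y$ represents it with $s_\omega=r-s$. ∎

## B Proofs for the Evolution of the Posterior

### B.1 Proof of Lemma 5

The constants $C$ below do not depend on $K$ or $K'$. Put $\eta=\varepsilon/(Lm)$. Since $\|G\|_{(p)},\|Z\|_{(p)}\le2eL$, for any $K$ we can choose $K'$ so that:

- the bound of Lemma 2 with $\nu=p$ is at most $\eta$ for both $G$ and $Z$;
- $mM^{-c_\nu}\le1$ for each of the exponents $\nu=p/(1+s_\omega)$.

There are at most three such exponents, and they lie in $(1,\infty)$ because $0\le s_\omega<r$.

We first subtract what is already known at order $i$. Define

$$
X=G-A_{i+1}\Pi E_iG,\qquad \zeta=(I-\Pi)(Z-E_iZ).
$$

Then $\Pi X=X$ and $\Pi\zeta=0$. Jensen's inequality gives $\|G-E_iG\|_{(p)}\le u_i$ and $\|Z-E_iZ\|_{(p)}\le v_i$. Since $X=\Pi(G-E_iG)+(I-A_{i+1})\Pi E_iG$, we get

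$$
\|X\|_{(p)}\le U+\eta\le2U,\qquad \|\zeta\|_{(p)}\le2UL^{-1/q}. \tag{5}
$$

Because $\Pi Z=0$, we also have

$$
Z=\zeta+\big(E_iZ-A_{i+1}\Pi E_iZ\big)-(I-A_{i+1})\Pi E_iZ .
$$

The middle term is $\mathcal D_{i+1}$-measurable, and the last has norm at most $\eta$. Thus, for copies at any order $j>i$,

$$
G-G'=X-X',\qquad \|(Z-Z')-(\zeta-\zeta')\|_{(p)}\le2\eta. \tag{6}
$$

In particular, $u_j+v_j\le10U$.

Set $\alpha_\omega=\zeta\,\psi_\omega(X)$ and $\beta_\omega=\chi_\omega(X)$, entrywise. Then

$$
\begin{aligned}
\Delta_j
&\overset{(a)}\le2\big|\langle(X-X')^{\langle r\rangle},\zeta\rangle\big|+C\eta U^r\\
&\overset{(b)}\le2\int|\langle E_j\alpha_\omega,E_j\beta_\omega\rangle|\,\mu(d\omega)+C\eta U^r .
\end{aligned}
$$

Step (a) uses (5), (6), Hölder's inequality and exchangeability of the copies. Step (b) uses Lemma 4, the identity $\langle X^{\langle r\rangle},\zeta\rangle=0$, and conditional independence given $\mathcal D_j$.

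The arrays $\alpha_\omega,\beta_\omega$ do not depend on $j$. They satisfy $\Pi\alpha_\omega=0$ and $\Pi\beta_\omega=\beta_\omega$. With $\nu=p/(1+s_\omega)$ we have $\nu'=p/(r-s_\omega)$, so Hölder's inequality gives

$$
\|\alpha_\omega\|_{(\nu)}\|\beta_\omega\|_{(\nu')}
\le\|\zeta\|_{(p)}\|X\|_{(p)}^r\le CU^pL^{-1/q}.
$$

Average over $j=i+1,\dots,i+m$, apply Lemma 3, and use $\eta\le UL^{-1/q}/m$. Some $j$ in this range then satisfies

$$
\Delta_j\le\frac{CU^pL^{-1/q}}m\le\frac{CU^p}{KL}.
$$

Since $L\delta\le U^p/(KL)$ and $u_j+v_j\le10U$, Lemma 1 yields

$$
u_j^p\le\frac{CU^p}K,\qquad v_j^q\le\frac{CU^q}{KL}.
$$

Taking $K$ large proves the claim. ∎

### B.2 Proof of Theorem 1

Use the parameters of Lemma 5, and set $n=m\lceil\log_2(12L^2/\varepsilon)\rceil+1$. At order zero, $u_0,v_0\le4eL$, so the hypothesis of Lemma 5 holds with $U=12L^2$. Applying the lemma repeatedly gives $j<n$ with $u_j\le\varepsilon$. Hence

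$$
\mathbb E\big\|G_0-\mathbb E[G_0\mid\mathcal D_j]\big\|\le\varepsilon .
$$

Thus every finitely supported prior admits a map from records to $B$ with average error at most $\varepsilon$. The sampling design does not depend on the prior.

These maps form a compact convex subset of a finite-dimensional space. The expected error on a given instance is a continuous convex function of the map. By the minimax theorem [Sion, 1958], every finite set of instances admits one map with error at most $\varepsilon$ on all of them. By compactness, one map works for all instances.

The number of queries is at most $L(1+LM)^n$, whose logarithm is at most $CL^{1-1/q}\log^2(L/\varepsilon)$. ∎

## C Proofs for the Lower Bounds

Nonexpansiveness is preserved by composition, by direct sums, and by the rescaling $\varphi\mapsto\gamma\varphi(\cdot/\gamma)$. Sorting two coordinates is nonexpansive. Layers of different widths are padded with zeros.

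For $p<\infty$, we also use *mass maps*

$$
\varphi(x)_i=\Big(\sum_kW_{ik}|x_k|^p\Big)^{1/p},\qquad W_{ik}\ge0,\quad\sum_iW_{ik}\le1 .
$$

Such a map moves fixed fractions of the masses $|x_k|^p$ between coordinates. Minkowski's inequality gives $|\varphi(x)_i-\varphi(y)_i|^p\le\sum_kW_{ik}|x_k-y_k|^p$, so mass maps are nonexpansive on the whole space.

### C.1 Proof of Lemma 6

**Words.** The root has the empty word. Each internal node with word $\omega$ draws an independent fair bit $z$. If $b=0$, its two children receive $\omega z$ and $\omega(1-z)$. If $b=1$, both receive $\omega z$. In either case, each leaf has a uniform word.

**Values.** Every word indexes a block of four coordinates. For heights $i=1,\dots,\ell$, we will choose nonnegative vectors

$$
G_i^0=(c_i,w_i,w_i,f_i),\qquad H_i^0=(c_i,w_i+\sigma_i,w_i-\sigma_i,f_i),
$$

$$
G_i^1=H_i^1=(c_i,a_i,0,0).
$$

Orientation $0$ of a vector is the vector itself. Orientation $1$ swaps its two middle coordinates.

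Consider a node of height $i$ with word $\omega$. A child with word $\omega z$ will output $H_i^b$ in block $\omega$, with orientation $z$. The average over the two children is then an orientation of $G_i^b$. So for $1\le i<\ell$, the map at height $i$ must satisfy:

> $(\ast)$ Either orientation of $G_i^b$ in block $\omega z$ is sent to orientation $z$ of $H_{i+1}^b$ in block $\omega$.

In both constructions, $H_1^0=H_1^1$. Let $\kappa$ be its norm. At the leaves, a mass map turns the input $\kappa e_{\omega z}$ into the required output. At the root, put $\kappa'=\min\{f_\ell,a_\ell-w_\ell\}$ and use

$$
(x_1,x_2,x_3,x_4)\mapsto\Big(\min\{|x_4|,\kappa'\},\ \min\{(\max\{x_2,x_3\}-w_\ell)_+,\kappa'\}\Big).
$$

This map is nonexpansive and outputs $\kappa'e_b$. After rescaling, the gain is $\kappa'/\kappa$.

**Construction (i).** Let $\ell=2m-1$ and $\sigma_i=1$. For $i\le m$, set

$$
w_i=i,\quad f_i=0,\quad a_i^p=(i+1)^p+i^p-1,\quad c_i^p=a_m^p-a_i^p .
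$$

For $i\ge m$, set

$$
w_i=2m-i,\quad c_i=0,\quad a_i=a_m,\quad f_i^p=m^p+(m-1)^p-w_i^p-(w_i-1)^p .
$$

To realize $(\ast)$, first sort the middle coordinates of each block in decreasing order. Then move mass as follows:

- If $i<m$, move mass $(i+2)^p-i^p$ from the first coordinate to the second. This amount equals $a_{i+1}^p-a_i^p=c_i^p-c_{i+1}^p$, and is the same fraction of $c_i^p$ for both values of $b$.
- If $i\ge m$, move the fraction $1-(1-2/w_i)^p$ of the mass of the third coordinate to the fourth.

Finally, send block $\omega z$ to block $\omega$ with orientation $z$. All steps after the sorting are mass maps, and substitution verifies $(\ast)$.

Here $\kappa=a_m\le2^{1/p}(m+1)$. Also $f_\ell^p\ge2(m-1)^p$ and $a_m^p\ge2m^p$, so $\kappa'\ge2^{1/p}(m-1)$. The gain is at least $1-2/m$.

**Construction (ii).** Let $\ell=2m$ and $\theta=1/(2p3^{p-1})$. For $a\ge2$,

$$
(a+\theta)^p-a^p\le\tfrac12(a-1)^{p-1}\le(a-1)^p-(a+\theta-2)^p. \tag{7}
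$$

The first inequality uses $a+1\le3(a-1)$. The second uses $x^p-y^p\ge(x-y)x^{p-1}$ for $x\ge y\ge0$.

For $i\le m$, set

$$
w_i=\sigma_i=1,\quad a_i=2+\theta(i-1),\quad f_i^p=a_i^p-2^p,\quad c_i^p=a_m^p-a_i^p+2^p(m-i).
$$

For $i<m$, define the map only at $0$ and at the points in $(\ast)$. For both values of $b$ we have $\|H_i^b\|^p=a_m^p+2^p(m-i)$. Hence

$$
\|G_i^b\|^p\ge\|H_i^b\|^p-2^p=\|H_{i+1}^b\|^p. \tag{8}
$$

We check nonexpansiveness for each kind of pair:

- Pairs involving $0$ are covered by (8).
- Inputs in different blocks have disjoint supports. Their images $H,\widetilde H$ are nonnegative, so $\|H-\widetilde H\|^p\le\|H\|^p+\|\widetilde H\|^p$. Again (8) suffices.
- Inputs in the same block with the same $b$ have the same image.
- For the same block and different $b$, (7) with $a=a_i$ gives

$$
\begin{aligned}
\|H_{i+1}^0-H_{i+1}^1\|^p&=(a+\theta-2)^p+(a+\theta)^p-2^p\\
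&\le(a-1)^p+a^p-2^p\le\|G_i^0-G_i^1\|^p .
\end{aligned}
$$

For $i>m$, set $c_i=0$, $a_i=a_m$, $f_i=f_m$ and $w_i=\sigma_i=2^{m-i}$. For $i\ge m$, property $(\ast)$ is obtained by sorting, erasing the smaller middle coordinate, and moving blocks as before.

Now $\kappa^p-f_m^p=2^pm$, $\kappa\ge a_m\ge\max\{2,\theta m\}$ and $\kappa'\ge f_m-2^{-m}$. The gain is therefore at least

$$
(f_m/\kappa)^p-2^{-m}\ge1-(2/\theta)^pm^{1-p}-2^{-m}\ge1-Cm^{1-p}.\qquad\blacksquare
$$

### C.2 Stacking Stages

A *stage* is a fixed tree with fixed nonexpansive maps. It takes a secret $s$ from a finite set and assigns random symbols to its leaves. We require two properties:

1. The symbol of any one leaf has a law that does not depend on $s$.
2. If every leaf is fed $\gamma$ times the basis vector of its symbol, the root outputs $\gamma'e_s$.

We call $\gamma-\gamma'$ the *loss* of the stage.

Stack $R$ stages, using each leaf symbol as the secret of an independent copy of the next stage. The top secret is a bit. The bottom amplitude is $1$, and the features are the outputs of the bottom leaves.

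**Claim.** *Suppose the total loss is at most $1/2$, and delete the map at the top root. Then achieving (2) on the resulting instances requires at least $2^R$ queries.*

*Proof.* We first show that the symbols of any fixed set of fewer than $2^R$ bottom leaves have a joint law that does not depend on the top secret. For $R=1$, this is property 1.

For $R>1$, at most one leaf of the top stage has $2^{R-1}$ or more selected descendants. By induction, the selected symbols below each of the other leaves have a law that does not depend on that leaf's symbol. The subtrees are independent given the top-stage symbols. The joint law is therefore determined by the law of at most one top-stage symbol, and property 1 applies.

Now consider an algorithm that makes fewer than $2^R$ queries. The tree and links are fixed. The probability of any transcript is thus a fixed factor times the probability that the leaves in it have the displayed features. Hence the output has the same law under both secrets.

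The deleted map is nonexpansive and sends $g(\mathrm{root})$ to $\gamma e_s$ with $\gamma\ge1/2$. So the two sets of possible root values are at distance at least $1/2$. The expected errors under the two secrets then sum to at least $1/2>2\varepsilon$. ∎

If the stack has depth less than $L$, we add single-child nodes above it, with identity links.

### C.3 Proof of Theorem 2(i) and (ii)

Put $\tau=1/(8L)$ and $a=2\lceil(2/\tau)^p\rceil$. Choose an integer $k=O(\log L)$ with $a2^{-k/p'}\le\tau$.

**A code and its decoder.** For a finite secret set $\Sigma$, let $J$ be the set of all maps $\iota:\Sigma\to\{0,1\}^k$. Define

$$
z_s=|J|^{-1/p}\sum_{\iota\in J}e_{(\iota,\iota(s))},\qquad
\Lambda_s(x)=|J|^{-1/p'}\sum_{\iota\in J}x_{(\iota,\iota(s))}.
$$

Then $\Lambda_s(z_s)=1$, and $\Lambda_{s'}(z_s)=2^{-k}\le\tau$ for $s'\ne s$.

Let $S\subseteq\Sigma$ have at most $a$ elements. Split each $\Lambda_s$, $s\in S$, into its part on coordinates used by no other member of $S$ and a remainder. The first parts have disjoint supports and dual norm at most $1$. Each remainder has dual norm at most $(a2^{-k})^{1/p'}$. Therefore

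$$
\|(\Lambda_s(x))_{s\in S}\|\le(1+a2^{-k/p'})\|x\|\le(1+\tau)\|x\|. \tag{9}
$$

For $x\in B$, fewer than $a/2$ of the numbers $\Lambda_s(x)$ exceed $\tau$. Otherwise, $a/2$ of them would have norm greater than $2$, contradicting (9). Define

$$
D(x)_s=\frac{(\Lambda_s(x)-\tau)_+}{1+\tau}.
$$

Applying (9) to $x-y$, with $S$ the union of the supports of $D(x)$ and $D(y)$, shows that $D$ is nonexpansive on $B$. It fixes $0$. For $\tau\le\gamma\le1$, it sends $\gamma z_s$ to $\frac{\gamma-\tau}{1+\tau}e_s$.

**A stage.** Take a bit encoder of depth $\ell\le2m$ and gain $\rho$. To encode $(b_1,\dots,b_k)$, place $k$ layers of independent encoders one below another, the $i$-th layer encoding $b_i$.

In layer $i$, use the direct sum of copies of the encoder's maps, indexed by the words of the earlier layers and by $(b_{i+1},\dots,b_k)$. Only one copy receives a nonzero input. The root output of layer $i+1$ is a multiple of the basis vector indexed by the first $i$ words and $(b_{i+1},\dots,b_k)$. This is exactly the leaf input that layer $i$ requires. The combined encoder has gain $\rho^k$, and each of its leaves has a uniform word in $\{0,1\}^{k\ell}$.

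Run this construction independently for every $\iota\in J$, on the same tree and in separate coordinates, encoding $\iota(s)$ at scale $|J|^{-1/p}$. The symbol of a leaf is its tuple of words $(\omega_\iota)_\iota$, which is uniform. A mass map sends the basis vector of this tuple to $|J|^{-1/p}\sum_\iota e_{(\iota,\omega_\iota)}$.

With input amplitude $\gamma$, the root obtains $\gamma\rho^kz_s$ and applies $D$. This is a stage of depth at most $2mk$ and loss at most $k(1-\rho)+2\tau$.

The link at a node is the composition of the maps placed there. Every map fixes $0$, so all values stay in the unit ball. With Lemma 6(i), all links are global.

**Parameters.** Let $\bar q=2$ for part (i) and $\bar q=p$ for part (ii). Lemma 6 gives $1-\rho\le C_0m^{1-\bar q}$ for some constant $C_0\ge2$. Set

$$
m=\lceil(2C_0L)^{1/\bar q}\rceil,\qquad R=\lfloor L/(2mk)\rfloor .
$$

The total loss is at most $\tfrac12C_0Lm^{-\bar q}+2\tau L\le\tfrac12$. For large $L$, we have $R\ge cL^{1-1/\bar q}/\log L$. The claim in Appendix C.2 completes the proof. ∎

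### C.4 Proof of Theorem 2(iii)

Choose a prime $Q$ with $2L<Q\le4L$. We build stages of depth one. A node with secret $s\in\mathbb F_Q$ draws a uniform slope $y\in\mathbb F_Q$. Its equally likely children $i\in\mathbb F_Q\setminus\{0\}$ receive the symbols $s+iy$. Each symbol is uniform, and two distinct lines agree at no more than one child.

**The case $p=\infty$.** Child $i$ applies the nonexpansive map $x\mapsto(x_{s'+iy'})_{(s',y')}$. The average over the children equals $\gamma$ at coordinate $(s,y)$ and is at most $\gamma/(Q-1)$ elsewhere. The parent applies

$$
x\mapsto\Big(\big(\max_{y'}x_{(s',y')}-\tfrac1{Q-1}\big)_+\Big)_{s'} .
$$

This map is nonexpansive and outputs $(\gamma-\frac1{Q-1})e_s$.

**The case $p=1$.** Child $i$ places its input in the $i$-th of $Q-1$ disjoint blocks. Let $V_s$ be the set of possible averages under secret $s$. Distinct sets $V_s$ are at distance at least $2\gamma'$, where $\gamma'=\gamma(1-\frac1{Q-1})$. The parent applies

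$$
D(x)_s=\big(\gamma'-\operatorname{dist}(x,V_s)\big)_+ ,
$$

which sends $V_s$ to $\gamma'e_s$. Each coordinate of $D$ is 1-Lipschitz, and at most one is positive at any point. If $D(x)_s$ and $D(x')_{s'}$ are positive with $s\ne s'$, the triangle inequality gives $D(x)_s+D(x')_{s'}\le\|x-x'\|$. Hence $D$ is nonexpansive.

In both cases, the links are global, the width is at most $Q^2\le16L^2$, and each stage loses at most $1/(2L)$. The claim in Appendix C.2, with $R=L$, gives the bound $2^L$. ∎
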